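# The finite sample breakdown point of kernel based minimum S-divergence estimators and its dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The breakdown results of Ghosh, Harris, Maji, Basu and Pardo for minimum $S$-divergence estimation are lower bounds: $1/2$ for location under restricted contamination, and at best $1/4$ for multivariate location and covariance. We study the kernel based estimator for all tuning parameters $(\alpha,\lambda)$ that make both exponents of the divergence positive. At any sample, we give a criterion which decides, apart from exact ties, whether $m$ arbitrary outliers cause breakdown. For the normal location and covariance model with a normal kernel, it gives the breakdown point to within one observation. For the Hellinger distance, it raises the earlier finite sample bound by at least $1/4$. We then take normal data with covariance $\Sigma_0$, the normal model and a normal kernel with covariance $h^2\Sigma_0$, and let the sample size $n$ and the dimension $p$ grow at arbitrary rates. For $\alpha>0$ the breakdown point tends to $1/2$ if and only if $h^2/p\to\infty$. For $\alpha=0$ it passes from $0$ to $1/2$ as $\log n$ crosses $\frac p2\log(1+h^{-2})$, and we find the exact profile of this transition.

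*Keywords:* breakdown point; Hellinger distance; high dimension; kernel density estimator; $S$-divergence

## 1. Introduction

Since the work of Beran [1], minimum divergence methods have been valued for combining efficiency with resistance to outliers. In multivariate problems they have a further attraction: the known lower bounds on their breakdown points do not involve the dimension. Tamura and Boos [13] obtained the bound $1/4$ for the minimum Hellinger distance estimator of location and covariance. As reported in [11], Toma [14] later raised this asymptotic bound to $1/2$. For count data, Simpson [12] gave a lower bound in terms of the affinity of the best fit.

Ghosh *et al.* [5] introduced the $S$-divergence family, which contains the power divergence (PD) and density power divergence families, and proved two breakdown results for it. Their Theorem 8.2 gives the bound $1/2$ for the location functional at the model, under three conditions which restrict the contamination. Their Theorem 8.8 gives a finite sample bound, at best $1/4$, for the kernel based $S$-Hellinger estimator of location and covariance. Roy *et al.* [11] derived dimension free asymptotic lower bounds for general models, and Roy *et al.* [10] extended them to a larger class of divergences. These papers also restrict the contamination, and they treat functionals, or limits in $n$ at a fixed dimension.

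These bounds do not say how many outliers the estimator actually withstands, or whether its robustness survives when the dimension grows with the sample size. We address both questions. Our contributions are as follows.

1. We give a two-sided breakdown criterion for any sample and arbitrary outliers (Theorem 3.1). For the Hellinger distance it improves the bound in Theorem 8.8 of [5] by at least $1/4$.
2. We identify the least favorable outliers in three settings, including the normal location and covariance model with a normal kernel. There the breakdown point is determined to within one observation (Corollary 3.3).
3. We show that a sufficiently wide normal kernel gives breakdown point exactly $1/2$ at any given sample. This holds in location models under a tail condition, and in the normal location and covariance model when $\alpha=0$ or $\lambda\ge-1/2$ (Theorem 3.4).
4. For normal data, the normal model and a non-random normal kernel, we find the limiting breakdown point in growing dimension (Theorems 4.1 and 4.2). For kernel covariances proportional to the data covariance, this gives necessary and sufficient conditions for the limits $1/2$ and $0$ (Corollary 5.1).

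Several ideas in the proofs have earlier sources. Huber [8] found the breakdown point of redescending location M-estimators by comparing the best fit to the data with the best fit to the outliers, and Theorem 3.1 follows that plan. The truncation in Lemma A.2 is the usual one for soft covering in information theory [6,7], whose second order theory is studied in [16]. A related critical behavior occurs in the random energy model [3]. Biroli and Mézard [2] located the first order transition of kernel density estimators in large dimensions. Lemma A.3 uses a Hermite computation familiar from the low-degree likelihood ratio [9]. The additional difficulty in our problem is to control the fit of all normal densities simultaneously, with no relation between $n$ and $p$.

Section 2 fixes the set-up. Section 3 treats a given sample and Section 4 treats growing dimension. Section 5 draws the consequences for the bandwidth, and Section 6 concludes. The proofs are collected in the Appendix.

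## 2. The $S$-divergence and finite sample breakdown

### 2.1. Minimum $S$-divergence estimators (MSDEs)

Fix $\alpha\in[0,1]$ and $\lambda\in\mathbb R$, and put
$$A=1+\lambda(1-\alpha),\qquad B=\alpha-\lambda(1-\alpha),\qquad q=A+B=1+\alpha .$$
We assume throughout that $A>0$ and $B>0$. The $S$-divergence is
$$S_{(\alpha,\lambda)}(g,f)=\frac1A\int f^q-\frac{q}{AB}\int g^Af^B+\frac1B\int g^q .$$

Write $\|\cdot\|$ for the norm of $L^q(\mathbb R^p)$, and let $f_0$ and $w$ be probability densities in $L^q$. We consider two models.

- The *location model* is $f_\theta(x)=f_0(x-\theta)$, with $\Theta=\mathbb R^p$.
- The *location and covariance model* is $f_\theta(x)=|\Sigma|^{-1/2}f_0(\Sigma^{-1/2}(x-\mu))$, where $\Theta$ consists of all $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite.

The second model with standard normal $f_0$ is called the *normal model*.

For a data set $X=(X_1,\dots,X_n)$, let $\hat g_X(x)=n^{-1}\sum_iw(x-X_i)$. The bandwidth is absorbed in the kernel $w$. An MSDE is a minimizer of $S_{(\alpha,\lambda)}(\hat g_X,f_\theta)$ over $\Theta$.

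For non-negative $u\in L^q$, define
$$\Gamma(u,\theta)=\frac1A\Big[q\int u^Af_\theta^B-B\int f_\theta^q\Big],\qquad W(u)=\sup_{\theta\in\Theta}\Gamma(u,\theta).\tag{1}$$
Since $B\,S_{(\alpha,\lambda)}(u,f_\theta)=\|u\|^q-\Gamma(u,\theta)$, the MSDE maximizes $\Gamma(\hat g_X,\cdot)$. The functional $W$ is monotone and translation invariant, and $W(u)\le\|u\|^q$ by Young's inequality. In the location and covariance model with $\alpha>0$, letting $|\Sigma|\to\infty$ shows that $W\ge0$.

### 2.2. Breakdown point

We use contamination by addition [4]. We say that $m$ outliers *cause breakdown* at $X$ unless there is a compact $K\subset\Theta$ such that, for every $Y\in(\mathbb R^p)^m$, the set of MSDEs for $X\cup Y$ is non-empty and contained in $K$. Let $m^*$ be the least $m\ge1$ that causes breakdown, and put
$$\varepsilon_m=\frac m{n+m},\qquad \varepsilon^*=\varepsilon_{m^*}.$$
This is the notion of Section 8.2.5 of [5], with non-existence counted as breakdown. Unless stated otherwise, the kernel is held fixed when outliers are added.

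## 3. Breakdown point of the MSDEs at a given sample

### 3.1. A breakdown criterion

The best value that $m$ outliers can reach on their own is
$$U_m=\sup_{Y\in(\mathbb R^p)^m}W(\varepsilon_m\hat g_Y).$$

**Theorem 3.1.** *In either model, the following hold for every $X$ and every $m\ge1$.*

(a) *If $\Gamma((1-\varepsilon_m)\hat g_X,\theta)>U_m$ for some $\theta$, then $m$ outliers do not cause breakdown.*

(b) *If $\Gamma((1-\varepsilon_m)\hat g_X,\theta)<U_m$ for all $\theta$, then $m$ outliers cause breakdown.*

*Moreover, $m^*\le n$.*

Parts (a) and (b) concern one value of $m$ at a time. They therefore also apply when the bandwidth depends on $n+m$.

### 3.2. The least favorable outliers

In several important cases, the worst the outliers can do is to coincide.

**Lemma 3.2.** *We have $W(s\hat g_Y)\le W(sw)$ for all $Y$ and $0<s<1$, and hence $U_m=W(\varepsilon_mw)$, in each of the following cases:*

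(i) $A\ge1$;

(ii) *$\alpha=0$ and $w$ belongs to the model;*

(iii) *the model is the normal model and $w$ is a normal density.*

For $\alpha=0$, define the affinity of the best fit by
$$\rho=\sup_\theta\int\hat g_X^Af_\theta^B\in(0,1].$$

**Corollary 3.3.** *In each case of Lemma 3.2, $m^*\in\{m_0,m_0+1\}$, where*
$$m_0=\min\{m\ge1:\ W(\varepsilon_mw)\ge W((1-\varepsilon_m)\hat g_X)\}.$$
*If $\alpha=0$, then $m^*\ge n\rho^{1/A}$ for every kernel. In case* (ii),
$$n\rho^{1/A}\le m^*\le n\rho^{1/A}+1.\tag{2}$$

**Remark 3.1.** Theorem 8.8 of [5] takes $\lambda=-1/2$ and gives $\varepsilon^*\ge(v^*/4-a)/(D-a)$. Here $D$ bounds the divergence over the model, $v^*$ is the limiting divergence between separating model densities, and $a$ is the divergence of the fit.

For $\alpha>0$ there is no finite $D$ on the full parameter space, because $\int f_\theta^q$ is proportional to $|\Sigma|^{-\alpha/2}$. For $\alpha=0$ we have $D=v^*=4$ and $a=4(1-\rho)$, so that bound is $1-3/(4\rho)$. Corollary 3.3 gives
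$$\varepsilon^*\ge\frac{\rho^2}{1+\rho^2}\ge\Big(1-\frac3{4\rho}\Big)+\frac1{4\rho}.$$
The middle expression has the form of Simpson's lower bound for count data [12]. By (2), it is also the true value, to within one observation, whenever the kernel belongs to the model.

### 3.3. Attaining one half in every dimension

Let $\Sigma_X$ be the sample covariance matrix with divisor $n$, and let $s_0=(B/q)^{1/A}$.

**Theorem 3.4.** *Let $w$ be the $N_p(0,H)$ density and let $X$ be any sample.*

(a) *In the location model, suppose that $\int(1+|x|^2)f_0^B<\infty$. Let $\Sigma_B$ be the covariance of the density proportional to $f_0^B$, and put $\tau=\operatorname{tr}\{H^{-1}(\Sigma_X+\Sigma_B)\}$. Then $\varepsilon^*\ge(1+e^{\tau/2})^{-1}$.*

(b) *In the normal model, put $\tau=\operatorname{tr}(H^{-1}\Sigma_X)$. Then*
$$\varepsilon^*\ge\min\big\{(1+e^{\tau/2})^{-1},\ 1-s_0e^{\tau/2}\big\},$$
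*and the second term may be omitted when $\alpha=0$.*

*In* (a), *and in* (b) *with $\alpha=0$ or $\lambda\ge-1/2$, we have $\varepsilon^*=1/2$ whenever $\tau\le1/n$.*

Part (a) is a finite sample counterpart of Theorem 8.2 of [5]. It assumes nothing about the outliers or the distribution of the data. In their place it has a tail condition on the model and a condition on the bandwidth that can be checked from the sample.

Part (b) carries over to the affine equivariant construction in Section 8.2.3 of [5].

**Corollary 3.5.** *In the normal model with $\lambda\ge-1/2$, use the normal kernel with $H=h^2\hat\Sigma^0$, where $\hat\Sigma^0$ is an initial covariance estimate computed from $X\cup Y$. If $m<n$ outliers do not cause breakdown of $\hat\Sigma^0$ at $X$, then for all sufficiently large $h$ they do not cause breakdown of the MSDE.*

## 4. Growing dimension: The normal model

In this section $X_1,\dots,X_n$ are independent $N_p(\mu_0,\Sigma_0)$ vectors and the model is the normal model. The kernel is $N_p(0,H)$ with $H$ non-random. Both $\Sigma_0$ and $H$ are positive definite.

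Let $r_1^2,\dots,r_p^2\in(0,1)$ be the eigenvalues of $(\Sigma_0+H)^{-1}\Sigma_0$, and define
$$\mathcal I=-\frac12\sum_j\log(1-r_j^2),\qquad V=\sum_jr_j^2,\qquad\kappa=\frac{\sum_jr_j^4}{2V},\qquad t=\frac{\log n-\mathcal I}{\sqrt{1+V}}.\tag{3}$$
Thus $0<\kappa<1/2$. The quantity $\mathcal I=\frac12\log|I_p+H^{-1}\Sigma_0|$ is the mutual information between an observation and its copy perturbed by the kernel.

### 4.1. The case $\alpha>0$

**Theorem 4.1.** *Let $\alpha>0$. For all $n,p,\Sigma_0$ and $H$,*
$$\Big|\varepsilon^*-\frac1{1+\exp\{\alpha\mathcal I/(1+\alpha)\}}\Big|\le\delta^{1/q}+\frac1n,$$
*where the random variable $\delta\ge0$ satisfies*
$$E\delta\le C\big(p^{-1}+n^{-\alpha\min(A,1)/q}\big)$$
*and $C$ depends only on $\alpha$ and $\lambda$.*

The error vanishes whenever $n$ and $p$ both tend to infinity, uniformly in $\Sigma_0$ and $H$. The leading term does not involve $\lambda$.

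### 4.2. The PD family

Now let $\alpha=0$, so that $-1<\lambda<0$, $A=1+\lambda$ and $B=1-A$. The Hellinger distance corresponds to $A=1/2$. Let $Z$ be standard normal with distribution function $\Phi$. For $t\in\mathbb R$ and $0\le\kappa\le1/2$, define
$$R(t,\kappa)=\sup_{b\in\mathbb R}\bigg(E\Big[\Phi\Big(\frac{t-\sqrt\kappa Z}{\sqrt{1-\kappa}}\Big)^{A}e^{B(bZ-b^2/2)}\Big]\bigg)^{1/A}.\tag{4}$$
Taking $b=0$ on one side and using Hölder's inequality on the other gives
$$\Phi(t)^{1/A}\le R(t,\kappa)\le\Phi(t),\qquad R(t,0)=\Phi(t).\tag{5}$$

**Theorem 4.2.** *Let $\alpha=0$ and $n\to\infty$. Let $p,\Sigma_0$ and $H$ depend on $n$ in any way such that $V+|t|\to\infty$. Then*
$$\varepsilon^*-\frac{R(t,\kappa)}{1+R(t,\kappa)}\to0\quad\text{in probability.}$$

The proof shows that part of the mass of $\hat g_X$ forms a smooth background, while the rest lies in spikes that no normal density can fit. Coincident outliers, on the other hand, produce an exactly normal component. They therefore need only outweigh the background.

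## 5. On the choice of the bandwidth

Keep the set-up of Section 4 and take $H=h^2\Sigma_0$, where $h$ may depend on $n$. Then
$$\mathcal I=\frac p2\log(1+h^{-2}),\qquad V=\frac p{1+h^2},\qquad\kappa=\frac1{2(1+h^2)}.$$

**Corollary 5.1.** *Let $n\to\infty$ and $p\to\infty$ at arbitrary rates. All limits of $\varepsilon^*$ below are in probability.*

(a) *Let $\alpha>0$. Then $\varepsilon^*\to1/2$ if and only if $h^2/p\to\infty$, and $\varepsilon^*\to0$ if and only if $h^2/p\to0$.*

(b) *Let $\alpha=0$. Then $\varepsilon^*\to1/2$ if and only if $t\to\infty$, and $\varepsilon^*\to0$ if and only if $t\to-\infty$. If also $\log n=o(p)$, then for every $\lambda\in(-1,0)$,*
$$\varepsilon^*-\frac{\Phi(t)}{1+\Phi(t)}\to0 .$$

For $\alpha=0$ and fixed $h$, the critical sample size is thus $(1+h^{-2})^{p/2}$. When $\log n=o(p)$, the critical bandwidth satisfies $h^2\sim p/(2\log n)$, and the limiting breakdown point at $t=0$ is $1/3$.

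**Example 5.1 (Normal reference bandwidth).** Let $h=n^{-1/(p+4)}$ with $\log n=O(p)$. Then $h$ is bounded away from zero and
$$\log n-\mathcal I=4\log(1/h)-\frac p2\log(1+h^2).$$
Hence $t\to-\infty$, and clearly $h^2/p\to0$. So $\varepsilon^*\to0$ for every $(\alpha,\lambda)$ with $A,B>0$, including the Hellinger distance. The limiting bound $1/4$ is therefore not approached uniformly in the dimension, even with exponentially many observations.

## 6. Concluding remarks

The breakdown of a kernel based MSDE is decided by comparing its best fit to the data with its best fit to the outliers. For the normal model and kernel this comparison can be evaluated. It shows that a high breakdown point is available in every dimension, and it quantifies the smoothing needed to obtain it.

That smoothing has a cost. With kernel covariance $H$, the covariance part of the MSDE targets $\Sigma_0+H$. Our results concern this minimizer, as does Theorem 8.8 of [5]. They do not exclude implosion of the corrected estimate $\hat\Sigma-H$. The limit theorems also assume normal data and a non-random $H$, and we have not extended them beyond that setting.

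## Appendix: Proofs

We repeatedly use Hölder's inequality $\int u^Af^B\le\|u\|^A\|f\|^B$ and the bound $\|\hat g_X\|\le\|w\|$. The map $\theta\mapsto f_\theta$ is continuous into $L^q$, so $\Gamma(u,\cdot)$ is continuous. For each $\eta>0$ there is a constant $C_\eta$ such that
$$(x+y)^A\le(1+\eta)x^A+C_\eta y^A,\qquad x,y\ge0.\tag{6}$$
For a density $f$ and a set $G$, we write $f(G)=\int_Gf$.

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Let $0\le u\in L^q$. If $\theta_k$ eventually leaves every compact subset of $\Theta$ and $\|f_{\theta_k}\|$ is bounded, then $\int u^Af_{\theta_k}^B\to0$.*

*Proof.* It suffices to argue along subsequences. Write $f_k=f_{\theta_k}$, with $\Sigma_k=I_p$ in the location model, and fix a ball $G$. We may assume that one of three cases holds.

- The least eigenvalue of $\Sigma_k$ tends to $0$. Then all but $o(1)$ of the mass of $f_k$ lies in a slab of vanishing width.
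- The largest eigenvalue tends to $\infty$. Then $\Sigma_k^{-1/2}(G-\mu_k)$ lies in a slab of vanishing width, so $f_k(G)\to0$ by integrability of $f_0$.
- $\Sigma_k$ is bounded and $|\mu_k|\to\infty$. Then again $f_k(G)\to0$.

In each case $f_k\to0$ in Lebesgue measure on $G$. With $G_k=G^c\cup\{f_k>\eta\}$,
$$\int u^Af_k^B\le\eta^B\int_Gu^A+\|u1_{G_k}\|^A\|f_k\|^B .$$
Let $k\to\infty$, then $\eta\to0$, and then let $G$ increase to $\mathbb R^p$. ∎

Write $\varepsilon=\varepsilon_m$, so that $\hat g_{X\cup Y}=(1-\varepsilon)\hat g_X+\varepsilon\hat g_Y$.

*Part* (a). Choose $\gamma$ with $U_m<\gamma<W((1-\varepsilon)\hat g_X)$, and let
$$K=\{\theta:\ \Gamma(\hat g_{X\cup Y},\theta)\ge\gamma\text{ for some }Y\}.$$
On $K$ we have $A\gamma\le q\|w\|^A\|f_\theta\|^B-B\|f_\theta\|^q$. Since $B<q$, the norms $\|f_\theta\|$ are bounded on $K$.

Suppose that $\theta_k\in K$ leaves every compact set, with corresponding outliers $Y_k$. By (6) and Lemma A.1,
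$$\gamma\le\Gamma(\varepsilon\hat g_{Y_k},\theta_k)+O(\eta)+\frac qAC_\eta\int\hat g_X^Af_{\theta_k}^B\le U_m+O(\eta)+o(1).$$
This is false for small $\eta$, so $K$ is relatively compact. By monotonicity, $W(\hat g_{X\cup Y})>\gamma$ for every $Y$. Hence maximizers exist and all of them lie in $K$.

*Part* (b). Let $K$ be compact and non-empty. By continuity,
$$\gamma:=\max_{\theta\in K}\Gamma((1-\varepsilon)\hat g_X,\theta)<U_m.$$
Choose $Y$ with $W(\varepsilon\hat g_Y)>\gamma$, and translate it by $z$ with $|z|\to\infty$. Lemma A.1, applied to the translated parameters, gives $\sup_K\int\hat g_{Y+z}^Af_\theta^B\to0$. By (6),
$$\limsup_{|z|\to\infty}\ \max_{\theta\in K}\Gamma(\hat g_{X\cup(Y+z)},\theta)\le\gamma .$$
But $W(\hat g_{X\cup(Y+z)})\ge W(\varepsilon\hat g_Y)>\gamma$ for all $z$. So $K$ contains no maximizer when $|z|$ is large.

Finally, the MSDEs for $X\cup(X+z)$ are the translates by $z$ of those for $X\cup(X-z)$. For large $|z|$, these two sets cannot both be non-empty subsets of one compact set. Hence $m^*\le n$. ∎

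### A.2. Proofs of Lemma 3.2 and Corollary 3.3

In the normal model, an affine change of variables shows that
$$W(sk)=\omega_p(s)\|k\|^q\quad\text{for every normal density }k,\tag{7}$$
where $\omega_p$ does not depend on $k$. Let $\phi$ be the $N_p(0,I_p)$ density.

*Proof of Lemma 3.2.* In case (i), convexity gives $\Gamma(s\hat g_Y,\theta)\le\max_i\Gamma(sw(\cdot-Y_i),\theta)\le W(sw)$. In case (ii), $\int\hat g_Y^Af_\theta^B\le1=\int w^Aw^B$.

It remains to treat (iii) with $A<1$ and $\alpha>0$. Fix $\theta$. Choose coordinates in which $w=\phi$ and $f_\theta$ is the $N_p(0,\operatorname{diag}(\sigma_j))$ density. Put
$$c_j=\max\{1,(1-A)\sigma_j/B\},$$
and let $k$ be the $N_p(0,\operatorname{diag}(c_j))$ density. Then
$$\psi:=k^{A-1}f_\theta^B\ \propto\ \exp\Big\{-\frac12\sum_j\Big(\frac B{\sigma_j}-\frac{1-A}{c_j}\Big)x_j^2\Big\}.$$
The coefficients are non-negative, and they vanish whenever $c_j>1$. Therefore $\int\psi(x)\phi(x-y)\,dx\le\int\psi\phi=\int\psi k$ for every $y$.

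By concavity of $x\mapsto x^A$,
$$\int\hat g_Y^Af_\theta^B\le\int k^Af_\theta^B+A\int\psi\,(\hat g_Y-k)\le\int k^Af_\theta^B .$$
Thus $\Gamma(s\hat g_Y,\theta)\le W(sk)$. Since $\omega_p\ge0$ and $\|k\|\le\|\phi\|$, (7) gives $W(sk)\le W(s\phi)$. ∎

*Proof of Corollary 3.3.* Lemma 3.2 gives $m_0\le n$, and Theorem 3.1(a) gives $m^*\ge m_0$. For every $\theta$,
$$\Gamma((1-\varepsilon_{m_0+1})\hat g_X,\theta)<W((1-\varepsilon_{m_0})\hat g_X)\le W(\varepsilon_{m_0}w)\le U_{m_0+1}.$$
The first inequality is clearly strict if $\int\hat g_X^Af_\theta^B>0$. Otherwise it is strict because this integral is positive for some translate of $f_\theta$. Theorem 3.1(b) now gives $m^*\le m_0+1$.

For $\alpha=0$ we have
$$A\,W((1-\varepsilon_m)\hat g_X)=(1-\varepsilon_m)^A\rho-B,\qquad A\,U_m\le\varepsilon_m^A-B,$$
with equality in case (ii). The remaining claims follow from Theorem 3.1. ∎

### A.3. Proofs of Theorem 3.4 and Corollary 3.5

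Let $\bar X$ be the sample mean. The arithmetic–geometric mean inequality gives
$$\hat g_X(x)\ge\prod_iw(x-X_i)^{1/n}=e^{-\operatorname{tr}(H^{-1}\Sigma_X)/2}\,w(x-\bar X).\tag{8}$$

*Part* (a). Choose $\theta$ so that the density proportional to $f_\theta^B$ has mean $\bar X$. By (8) and Jensen's inequality,
$$\int\hat g_X^Af_\theta^B\ge e^{-A\tau/2}w(0)^A\int f_0^B .$$
For all $Y$ and $\theta'$ we have $\int\hat g_Y^Af_{\theta'}^B\le w(0)^A\int f_0^B$. Since $\|f_\theta\|$ is constant, Theorem 3.1(a) excludes breakdown when $m<ne^{-\tau/2}$.

*Part* (b). Suppose that $\varepsilon=\varepsilon_m$ is below the stated minimum. Then $s=(1-\varepsilon)e^{-\tau/2}$ exceeds both $\varepsilon$ and $s_0$. Taking $f_\theta=w$ gives $W(sw)\ge\|w\|^q(qs^A-B)/A>0$. From (1), $\Gamma(\varepsilon w,\theta)\le(\varepsilon/s)^A\Gamma(sw,\theta)$ for every $\theta$. By Lemma 3.2 and (8),
$$U_m=W(\varepsilon w)<W(sw)\le W((1-\varepsilon)\hat g_X),\tag{9}$$
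so there is no breakdown. If $\alpha=0$, then (8) gives $\rho\ge e^{-A\tau/2}$, and Corollary 3.3 applies directly.

*The last assertion.* If $\lambda\ge-1/2$, then $A\ge q/2$, so $s_0=(1-A/q)^{1/A}\le2^{-2/q}\le1/2$. Also $(1+x)^{-1}\ge1-x/2$ for $x\ge1$. Thus $\varepsilon^*\ge1-e^{\tau/2}/2$ in all the cases listed. For $\tau\le1/n$ this exceeds $(n-1)/(2n-1)$, which forces $m^*=n$. ∎

*Proof of Corollary 3.5.* As $Y$ varies, $\hat\Sigma^0$ stays in a compact set of positive definite matrices. Fix $s\in(1/2,1-\varepsilon_m)$. For large $h$ we have $(1-\varepsilon_m)e^{-\tau/2}\ge s$ for all $Y$.

Multiply the data by $H^{-1/2}$. The kernel becomes $\phi$, and the transformed $X$ stays bounded, so its kernel estimate is dominated by one function in $L^q$. By (9), the proof of Theorem 3.1(a) applies with a fixed $\gamma\in(W(\varepsilon_m\phi),W(s\phi))$. The transformed estimates therefore exist and stay in a compact set, and so do the original ones. ∎

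### A.4. Proof of Theorem 4.1

Here $C$ denotes constants depending only on $\alpha$ and $\lambda$.

*Step 1: the function $\omega_p$.* We claim that
$$s^q-C/p\le\omega_p(s)\le s^q,\qquad0<s\le1.\tag{10}$$
The upper bound is $W(u)\le\|u\|^q$.

For the lower bound, let $f$ be the $N_p(0,e^xI_p)$ density with $x=2q\log(1/s)/(p\alpha)$. Then $\|f\|^q=s^q\|\phi\|^q$. Hoeffding's lemma for a Bernoulli variable gives $(A+Be^{-x})/q\le\exp(-Bx/q+x^2/8)$. Hence
$$\frac{\int\phi^Af^B}{\|\phi\|^q}=e^{-pBx/2}\Big(\frac{A+Be^{-x}}q\Big)^{-p/2}\ge s^Be^{-px^2/16}.$$
Substituting in (1) yields
$$\omega_p(s)\ge s^q-\frac{q^3s^q\log^2s}{4A\alpha^2p},$$
and (10) follows.

*Step 2: continuity of $W$.* For non-negative $u,v$ with norms at most $\|w\|$, we claim that
$$|W(u)-W(v)|\le C\|w\|^q\big(\|u-v\|/\|w\|\big)^{\min(A,1)}.\tag{11}$$
Since $W\ge0$, in bounding $W(u)-W(v)$ we need only consider $\theta$ with $\Gamma(u,\theta)>0$. For these, $\|f_\theta\|^A\le(q/B)\|w\|^A$. Now use $|u^A-v^A|\le|u-v|^A$ if $A\le1$, and $|u^A-v^A|\le A(u+v)^{A-1}|u-v|$ if $A>1$. Hölder's inequality and symmetry give (11).

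*Step 3: sampling error.* Let $g=E\hat g_X$. This is the $N_p(\mu_0,\Sigma_0+H)$ density, so $\|g\|^q=e^{-\alpha\mathcal I}\|w\|^q$.

The inequality of von Bahr and Esseen [15] states that $E|\sum\zeta_i|^q\le2\sum E|\zeta_i|^q$ for independent centered variables and $1\le q\le2$. Applying it at each point and integrating gives
$$E\|\hat g_X-g\|^q\le2n^{-\alpha}E\|w(\cdot-X_1)-g\|^q\le8n^{-\alpha}\|w\|^q.\tag{12}$$

*Step 4: conclusion.* Put $c=e^{-\alpha\mathcal I/q}$ and $\bar\varepsilon=c/(1+c)$. By (7), (10) and (11), for all $0<\varepsilon<1$,
$$\Big|\frac{W((1-\varepsilon)\hat g_X)-W(\varepsilon w)}{\|w\|^q}-\big\{c^q(1-\varepsilon)^q-\varepsilon^q\big\}\Big|\le\delta,$$
where
$$\delta=C/p+C\big(\|\hat g_X-g\|/\|w\|\big)^{\min(A,1)}.$$
By (12) and Jensen's inequality, $E\delta$ satisfies the stated bound.

We have $c(1-\varepsilon)-\varepsilon=(1+c)(\bar\varepsilon-\varepsilon)$, and $|x^q-y^q|\ge|x-y|^q$ for $x,y\ge0$. So the expression in braces has the sign of $\bar\varepsilon-\varepsilon$ and modulus at least $|\bar\varepsilon-\varepsilon|^q$.

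By Theorem 3.1 and Lemma 3.2, there is no breakdown when $\varepsilon_m<\bar\varepsilon-\delta^{1/q}$, and there is breakdown when $\varepsilon_m>\bar\varepsilon+\delta^{1/q}$. Consecutive values of $\varepsilon_m$ differ by at most $1/n$, which completes the proof. ∎

### A.5. Proof of Theorem 4.2

The affinity $\rho$ is unchanged when the same affine map is applied to the data and the kernel. We may therefore take $\mu_0=0$, $\Sigma_0=\operatorname{diag}(r_j^2)$ and $H=\operatorname{diag}(1-r_j^2)$. Then $\hat g:=\hat g_X$ has expectation $\phi$. Put
$$D=\frac{\operatorname{diag}(r_j^2)}{2\sqrt V},\qquad T(x)=x^TDx-\operatorname{tr}D .$$
The Frobenius and operator norms of $D$ satisfy $2\|D\|_F^2=\kappa$ and $\|D\|_{op}\le1/(2\sqrt V)$.

We distinguish three regimes, each with a function $\pi$ on $\mathbb R$:

- (I) $t\to\infty$, and $\pi\equiv1$.
- (II) $t\to-\infty$, and $\pi\equiv0$.
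- (III) $V\to\infty$ and $(t,\kappa)\to(t_0,\kappa_0)$ with $t_0$ finite, and $\pi(z)=\Phi\big((t_0-z)/\sqrt{1-\kappa_0}\big)$.

**Lemma A.2.** *In each regime there are a random set $G$ and a random function $\hat g_+$ with $0\le\hat g_+\le\hat g1_G$, such that $\phi(G)\to0$ surely and*
$$E\int|\hat g-\phi\,\pi(T)-\hat g_+|\to0 .$$

*Proof.* Let $\ell(y,x)=\log\{w(x-y)/\phi(x)\}$. Let $\xi$ be $X_1$ plus independent kernel noise, so that $\xi\sim\phi$. We can write $X_{1j}=r_j^2\xi_j+r_j(1-r_j^2)^{1/2}\eta_j$, where $\eta\sim\phi$ is independent of $\xi$. Substitution gives
$$\ell(X_1,\xi)=\mathcal I+\sqrt V\,T(\xi)+\sum_j\Big[r_j(1-r_j^2)^{1/2}\xi_j\eta_j-\tfrac12r_j^2(\eta_j^2-1)\Big].\tag{13}$$
This variable has mean $\mathcal I$ and variance $V$.

Take $a=|\log n-\mathcal I|/2$ in regimes (I) and (II), and $a=V^{1/4}$ in regime (III). In all cases $a\to\infty$. Define
$$\pi_\pm(x)=P\{\ell(X_1,\xi)\le\log n\pm a\mid\xi=x\}.$$
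We claim that
$$\int|\pi_\pm-\pi(T)|\,\phi\to0.\tag{14}$$
In (I) and (II), Chebyshev's inequality bounds these integrals by $V/a^2\le4/t^2$.

In (III), condition on $\xi$. The sum in (13) then has independent centered terms. Its conditional variance $\sum_j[r_j^2(1-r_j^2)\xi_j^2+r_j^4/2]$ has mean $(1-\kappa)V$ and variance at most $2V$. Its conditional third absolute moments add up to at most $C\sum_jr_j^3(1+|\xi_j|^3)=O_P(V)$. The Berry–Esseen theorem gives $\pi_\pm(\xi)-\pi(T(\xi))\to0$ in probability, and (14) follows by boundedness.

Now split $\hat g=\hat g_-+\hat g_0+\hat g_+$. The term $w(x-X_i)/n$ goes to $\hat g_-$ if $\ell(X_i,x)\le\log n-a$, to $\hat g_+$ if $\ell(X_i,x)>\log n+a$, and to $\hat g_0$ otherwise.

We have $E\hat g_-=\phi\pi_-$ and
$$\operatorname{Var}\hat g_-(x)\le e^{-a}\phi(x)\,Ew(x-X_1)=e^{-a}\phi(x)^2 .$$
Hence $E\int|\hat g_--\phi\pi_-|\le e^{-a/2}$. Also $E\int\hat g_0=\int(\pi_+-\pi_-)\phi\to0$ by (14).

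Finally, $\hat g_+$ vanishes outside $G=\bigcup_i\{x:\ell(X_i,x)>\log n+a\}$. Each of these $n$ sets has $\phi$-probability at most $e^{-a}/n$, so $\phi(G)\le e^{-a}$. ∎

The next lemma is what prevents a normal density from fitting the spikes $\hat g_+$. Let $P_k$, $k\in\mathbb N_0^p$, be the Hermite polynomials, orthonormal under $\phi$, and put
$$\Delta_d^2=\sum_{1\le|k|\le d}\Big(\int P_k\hat g\Big)^2.$$

**Lemma A.3.** (a) $E\Delta_d^2\le(1+V)^d/n$.

(b) *Consider a sequence of samples along which $\Delta_d\to0$ for every $d$. Let $f$ be a sequence of $N_p(\mu,\Sigma)$ densities with $\liminf\int\hat g^Af^B>0$. Then $|\mu|$, $\|\Sigma-I_p\|_F$ and $\|\Sigma^{-1}\|_{op}$ are bounded.*

*Proof.* (a) Write $X_{ij}=r_j\zeta_{ij}$ with $\zeta_i\sim\phi$. Mehler's identity gives $\int P_k(x)w(x-X_i)\,dx=r^kP_k(\zeta_i)$, where $r^k=\prod_jr_j^{k_j}$. Hence
$$E\Delta_d^2=n^{-1}\sum_{1\le|k|\le d}r^{2k}\le(1+V)^d/n.$$

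(b) By the Cauchy–Schwarz inequality, every polynomial $Q$ of degree at most $d$ satisfies
$$\Big|\int Q\,(\hat g-\phi)\Big|\le\Delta_d\Big(\int Q^2\phi\Big)^{1/2}.\tag{15}$$
By Hölder's inequality on a set $F$ and on its complement,
$$\int\hat g^Af^B\le\hat g(F)^A+f(F^c)^B.\tag{16}$$
So the two terms on the right cannot both be made arbitrarily small along a subsequence.

Let $u$ be any sequence of unit vectors. By (15) and the method of moments, the law of $u^Tx$ under $\hat g$ converges to $N(0,1)$.

- If $|u^T\mu|+u^T\Sigma u\to\infty$ along a subsequence, then $F=\{|u^Tx|>c\}$ with large $c$ contradicts (16). Thus $|\mu|$ and $\|\Sigma\|_{op}$ are bounded.
- If $u^T\Sigma u\to0$ and $u^T\mu\to z$ along a subsequence, then $F=\{|u^Tx-z|\le c\}$ with small $c$ contradicts (16). Thus $\|\Sigma^{-1}\|_{op}$ is bounded.

Suppose finally that $N=\|\Sigma-I_p\|_F\to\infty$ along a subsequence. Put $M=(\Sigma-I_p)/N$ and $Q(x)=x^TMx-\operatorname{tr}M$. Then $\int Q^2\phi=2$ and $\int Q^4\phi\le60$, so $\int Q^2\hat g$ is bounded by (15). Under $f$, the variable $Q$ has mean $N+\mu^TM\mu=N+O(1)$ and variance
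$$2\operatorname{tr}(M\Sigma M\Sigma)+4\mu^TM\Sigma M\mu=O(1).$$
By Chebyshev's inequality, $F=\{Q>N/2\}$ contradicts (16). ∎

We now prove the theorem. By (2), it is enough to show that $\rho^{1/A}-R(t,\kappa)\to0$ in probability. It suffices to do so along a further subsequence of any given subsequence.

*Step 1: reduction to $V\le4\log n$.* Since $\mathcal I\ge V/2$, the condition $V\ge4\log n$ implies
$$t\le-\frac{V}{4\sqrt{1+V}}\to-\infty.$$
In that case, by (5), we must show that $\rho\to0$.

Replace $H$ by $cH$, with $c\ge1$ chosen so that $V=4\log n$. Then still $t\to-\infty$. If $c>1$, this replacement convolves $\hat g$ with a normal density $k$. Hölder's inequality gives $\int(\hat g*k)^A(f*k)^B\ge\int\hat g^Af^B$, and $f*k$ is normal whenever $f$ is. So $\rho$ does not decrease, and it suffices to treat the new kernel.

We may thus assume that $V\le4\log n$ and, passing to a subsequence, that one of (I)–(III) holds. By Lemma A.3(a), $E\Delta_d^2\to0$ for every $d$. Along a further subsequence, all the $\Delta_d$ and the $L^1$ error in Lemma A.2 tend to zero almost surely. Fix such an outcome.

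For any density $f$ and non-negative $u,v$,
$$\Big|\int u^Af^B-\int v^Af^B\Big|\le\Big(\int|u-v|\Big)^A.\tag{17}$$
Also $\int\hat g_+^Af^B\le f(G)^B$. Writing $J(f)=\int\{\phi\,\pi(T)\}^Af^B$, we obtain, uniformly in $f$,
$$J(f)-o(1)\le\int\hat g^Af^B\le J(f)+f(G)^B+o(1).\tag{18}$$
In regime (I), the choice $f=\phi$ gives $\rho\to1$, as (5) requires.

*Step 2: the spikes contribute nothing.* Suppose that $\bar\rho:=\limsup\rho>0$. Along a subsequence, choose normal densities $f$ with $\int\hat g^Af^B\to\bar\rho$. Let $\sigma_j$ be the eigenvalues of the covariance of $f$. By Lemma A.3(b), the Kullback–Leibler divergence
$$\int f\log(f/\phi)=\tfrac12|\mu|^2+\tfrac12\sum_j(\sigma_j-1-\log\sigma_j)$$
is bounded. The log-sum inequality gives
$$f(G)\log\{1/\phi(G)\}\le\int f\log(f/\phi)+\log2,$$
so $f(G)\to0$. By (18), $J(f)\to\bar\rho$.

In regime (II) we have $J=0$, a contradiction. Hence $\rho\to0$ in that regime.

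*Step 3: upper bound in regime* (III). Let $Z_0\sim N(0,\kappa_0)$ and $L_\beta(z)=\exp(\beta z-\kappa_0\beta^2/2)$. Definition (4) gives
$$R(t_0,\kappa_0)^A=\sup_\beta E\big[\pi(Z_0)^AL_\beta(Z_0)^B\big],\tag{19}$$
including when $\kappa_0=0$. Since $\|D\|_{op}\to0$ and $2\|D\|_F^2\to\kappa_0$, the law of $T$ under $\phi$ converges to that of $Z_0$.

Take $f$ as in Step 2, and write $x=\mu+\Sigma^{1/2}\eta$ with $\eta\sim\phi$. Then
$$T(x)-T(\eta)=\mu^TD\mu+2\mu^TD\Sigma^{1/2}\eta+\eta^T(\Sigma^{1/2}D\Sigma^{1/2}-D)\eta .$$
By Lemma A.3(b), the first two terms are $o_P(1)$, and the matrix in the third has Frobenius norm $O(\|D\|_{op})=o(1)$. Hence
$$T(x)=T(\eta)+\operatorname{tr}\{D(\Sigma-I_p)\}+o_P(1).$$
The trace is $O(\sqrt\kappa)$. Along a subsequence, the law of $T$ under $f$ therefore converges to $N(\kappa_0\beta,\kappa_0)$ for some real $\beta$. This law has density $L_\beta$ with respect to that of $Z_0$.

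Let $\psi>0$ be continuous, with $\psi$ and $1/\psi$ bounded. The weighted arithmetic–geometric mean inequality gives
$$J(f)\le A\int\pi(T)\psi(T)^B\phi+B\int\psi(T)^{-A}f .$$
Passing to the limit,
$$\bar\rho\le A\,E\big[(\pi\psi^B)(Z_0)\big]+B\,E\big[(L_\beta\psi^{-A})(Z_0)\big].$$
Take for $\psi$ the function $L_\beta/\pi$ truncated to $[1/c,c]$, and let $c\to\infty$. Both integrands converge to $\pi^AL_\beta^B$ and are dominated by $\pi+L_\beta+\pi^AL_\beta^B$. By (19), $\bar\rho\le R(t_0,\kappa_0)^A$.

*Step 4: lower bound in regime* (III). Fix $\beta$. Since $\|D\|_{op}\to0$, the density $f\propto\phi\,e^{\beta T}$ is eventually a well-defined normal density. Its normalizing constant satisfies
$$\prod_j(1-2\beta D_{jj})^{-1/2}e^{-\beta D_{jj}}\to e^{\kappa_0\beta^2/2}.$$
Fatou's lemma for weak convergence gives $\liminf J(f)\ge E[\pi(Z_0)^AL_\beta(Z_0)^B]$. By (18) and (19), $\liminf\rho\ge R(t_0,\kappa_0)^A$.

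Finally, by (17), the expectation in (4) is continuous in $(t,\kappa)$ uniformly in $b$. Thus $R(t,\kappa)\to R(t_0,\kappa_0)$, and the theorem follows. ∎

### A.6. Proof of Corollary 5.1

As $p\to\infty$, we have $\mathcal I\to0$ exactly when $p/h^2\to0$, and $\mathcal I\to\infty$ exactly when $p/h^2\to\infty$. Part (a) follows from Theorem 4.1.

For (b), suppose that $V$ is bounded along a subsequence. Then $p/h^2$ and $\mathcal I$ are bounded along it, so $t\to\infty$. Hence $V+|t|\to\infty$ always holds, and Theorem 4.2 with (5) gives the two equivalences.

Now let $\log n=o(p)$. Along subsequences with $t$ bounded, $\mathcal I=\log n+O(\sqrt p)=o(p)$, so $h\to\infty$ and $\kappa\to0$. Along subsequences with $|t|\to\infty$, (5) applies directly. In both cases $R(t,\kappa)-\Phi(t)\to0$. ∎
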